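# The forward method for inverse-strongly-monotone vector fields in Hadamard manifolds: exact rate exponent and critical step size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the iteration $p_{n+1}=\exp_{p_n}(-\lambda A(p_n))$ for an $\alpha$-inverse-strongly-monotone vector field $A$ that has a singularity, with a constant step size $\lambda=s\alpha$, $0<s<2$. In Hilbert spaces the residual $\|A(p_n)\|$ is $O(n^{-1/2})$. We prove that its normalized worst case over all Hadamard manifolds is $n^{-\theta(s)+o(1)}$, where
$$\theta(s)=\frac{24(2-s)}{48(2-s)+s^2(8-s)}<\frac12 .$$
The upper bound involves neither the curvature nor the dimension. For every such step size, the iterates can escape to infinity on a Hadamard surface of bounded curvature. In the hyperbolic plane they converge for all such fields and all initial points if and only if $\lambda\le3\alpha/2$. In particular, a published convergence theorem for Mann-type splitting fails without further hypotheses.

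**MSC:** 47H05; 47J25; 53C20; 65K15

**Keywords:** Hadamard manifolds; Inclusion problems; Inverse-strongly-monotone vector field; Forward method; Worst-case rate

## 1 Introduction

Many problems of optimization and equilibrium in a Hilbert space ask for a point $p^*$ with
$$0\in(A+B)(p^*),\tag{1}$$
where $B$ is maximal monotone and $A$ is $\alpha$-inverse-strongly-monotone, or *cocoercive*. If a solution exists, the forward–backward method $p_{n+1}=J^B_\lambda(p_n-\lambda A(p_n))$, where $J^B_\lambda$ is the resolvent of $B$, converges weakly for every $0<\lambda<2\alpha$; see [1, 2]. For $B=0$ one also has $\|A(p_n)\|=O(n^{-1/2})$ throughout this range.

Monotone vector fields on Hadamard manifolds were studied by Németh [3] and by Li et al. [4], and problem (1) was considered in that setting by Ansari and Babu [5], among others. In 2021, Chaipunya, Khammahawong and Kumam [6] introduced inverse-strongly-monotone vector fields and proposed the scheme
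$$q_n=J^B_{\lambda_n}\big(\exp_{p_n}(-\lambda_nA(p_n))\big),\qquad p_{n+1}=\exp_{p_n}(1-\gamma_n)\exp^{-1}_{p_n}q_n.\tag{2}$$
They stated that it converges on every Hadamard manifold under the Hilbert space conditions on the parameters. For $B=0$ and constant parameters, (2) is the *forward method*
$$p_{n+1}=\exp_{p_n}(-\lambda A(p_n)),\qquad \lambda=(1-\gamma_n)\lambda_n\in(0,2\alpha).\tag{3}$$
This is also the geodesic explicit Euler method and, for a game, simultaneous gradient descent.

Earlier analyses of (3) use additional structure. Strongly monotone fields were treated by da Cruz Neto et al. [7], and Cai et al. [8] obtained a curvature-independent linear rate for strongly monotone Lipschitz fields. For gradients of smooth convex functions, Martínez-Rubio et al. [9] bounded the iterates in terms of a lower curvature bound. Ghirardelli et al. [10] showed that curvature restricts the nonexpansiveness of the Euler step for cocoercive fields. For monotone problems there are also extragradient methods with curvature-dependent steps [11], and implicit methods for saddle points [12]. Negative curvature is known to obstruct acceleration in convex minimization [13]. None of these results determines the behaviour of (3) for inverse-strongly-monotone fields.

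This paper determines that behaviour. Put $s=\lambda/\alpha\in(0,2)$, and assume that $A$ is defined on the whole manifold and has a singularity $p^*$.

* On every Hadamard manifold, $\|A(p_n)\|\le C(s)\alpha^{-1}d(p_0,p^*)n^{-\theta(s)}$ (Theorem 1). The exponent is optimal for every $s$, already on surfaces (Theorem 3). At the standard step $\lambda=\alpha$ it equals $24/55$.
* For every $s$, both convergence and the rate $n^{-1/2}$ fail on some Hadamard surface of bounded curvature (Theorem 2).
* In the hyperbolic plane, convergence is guaranteed exactly when $s\le3/2$. In real hyperbolic spaces of higher dimension, it is guaranteed for $s\le1$ and can fail for $s>3/2$ (Theorem 4).

We take from [8] the idea of comparing consecutive residuals by parallel transport. The new point in the upper bound is a sharp exchange rate between the growth of $d(p_n,p^*)$ and the decrease of the residual. To attain this rate, we build a surface around a prescribed spiral orbit.

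Sections 2 and 3 contain the geometric background and local criteria for inverse strong monotonicity. The upper bound is proved in Sect. 4 and its sharpness in Sect. 5. Section 6 treats hyperbolic spaces, and Sect. 7 gives applications.

## 2 Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold with a $C^\infty$ metric, and $\mathrm P_{p,p'}$ is parallel transport from $p'$ to $p$ along the geodesic. We identify the tangent spaces along a geodesic by parallel transport. The following facts are standard; see [14].

In the hyperbolic space $\mathbb H^m$ of curvature $-1$, let $D$ be the distance to a fixed point and $F$ a Busemann function. Along a geodesic of speed $v$,
$$D''=(v^2-D'^2)\coth D,\qquad F''=v^2-F'^2.\tag{4}$$

A surface metric $dr^2+b(r,\tau)^2d\tau^2$ has curvature $-b_{rr}/b$. Its $r$-lines are geodesics, and the frame $e_r=\partial_r$, $e_\tau=b^{-1}\partial_\tau$ is parallel along them. With $h=b_r/b$, we have $\nabla_{e_\tau}e_r=he_\tau$ and $\nabla_{e_\tau}e_\tau=-he_r$. Hence, in this frame,
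$$A=ae_r-ge_\tau\quad\Longrightarrow\quad\nabla A=\begin{pmatrix}a_r&hg+a_\tau/b\\-g_r&ha-g_\tau/b\end{pmatrix}.\tag{5}$$

The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## 3 Problem formulations

**Definition 1** ([6]) A vector field $A$ on $M$ is *$\alpha$-inverse-strongly-monotone*, where $\alpha>0$, if
$$\big\langle \mathrm P_{p,p'}A(p')-A(p),\exp_p^{-1}p'\big\rangle\ge\alpha\big\|\mathrm P_{p,p'}A(p')-A(p)\big\|^2,\qquad\forall p,p'\in M.$$

Replacing $A$ by $\alpha A$, **we assume until Sect. 7 that $\alpha=1$ and $\lambda=s\in(0,2)$**. Multiplying the metric by a constant changes neither Definition 1 nor the sequence (3). If $A(p^*)=\mathbf 0$, then
$$\big\langle A(p),-\exp_p^{-1}p^*\big\rangle\ge\|A(p)\|^2,\qquad\|A(p)\|\le d(p,p^*).\tag{6}$$

The next lemma links Definition 1 with the infinitesimal condition used in [10].

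**Lemma 1**

(i) *If $A$ is $1$-inverse-strongly-monotone and $\gamma$ is a geodesic, then $V=A\circ\gamma$ is Lipschitz and $\langle V',\gamma'\rangle\ge\|V'\|^2$ almost everywhere.*

(ii) *A locally Lipschitz field with $\|I-2\nabla A\|\le1$ almost everywhere is $1$-inverse-strongly-monotone.*

*Proof* For (i), apply Definition 1 to two points of $\gamma$ and pass to difference quotients.

For (ii), fix $p$. By Fubini's theorem in polar coordinates, for almost every $p'$ the bound $\|\gamma'-2V'\|\le\|\gamma'\|$ holds almost everywhere on the geodesic $\gamma:[0,1]\to M$ from $p$ to $p'$. Integration gives $\|\gamma'-2(V(1)-V(0))\|\le\|\gamma'\|$, which is the required inequality. It extends to all $p'$ by continuity. □

**Lemma 2** *Let $G=\begin{pmatrix}X&U+R\\-U&Y\end{pmatrix}$. Then $\|I-2G\|\le1$ if and only if the symmetric matrix with entries*
$$S_{11}=X-X^2-U^2,\quad S_{22}=Y-Y^2-(U+R)^2,\quad S_{12}=\tfrac12R-X(U+R)+UY$$
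*is positive semidefinite. Given $c,C>0$, this holds whenever*
$$(1+c)U^2\le X\le CU^2,\qquad(1+c)U^2\le Y,\qquad|R|\le C|U|Y,\tag{7}$$
*and $Y$ is sufficiently small in terms of $c$ and $C$.*

*Proof* The symmetric matrix is $\frac12(G+G^T)-G^TG$. Under (7), for small $Y$ we have $S_{11}\ge c'U^2$, $S_{22}\ge c'Y$ and $|S_{12}|\le C'|U|Y$. So its determinant is nonnegative. □

## 4 Convergence rate of the forward method

Define
$$q=\frac{48(2-s)}{s^2(8-s)},\qquad\theta=\theta(s)=\frac{q}{2(1+q)},\qquad c_s=\frac{2s}q+\frac{4s}{2-s}.$$
The number $q$ comes from the positive definite form
$$Q(k,\tilde k)=\int_0^1k\tilde k-\frac s2\int_0^1k\int_0^1\tilde k$$
on $L^2(0,1)$. Put
$$K_*=\frac{12}{8-s},\qquad k_*(t)=K_*+\frac{sq}2(1-t).$$
Direct integration gives $s\int k_*=2K_*$ and $s\int(1-t)k_*=2$. Consequently,
$$Q(k,k_*)=\frac{sq}2\int_0^1(1-t)k(t)\,dt,\qquad Q(k_*,k_*)=q.\tag{8}$$

Let $A$ be $1$-inverse-strongly-monotone with a singularity $p^*$, and let $\{p_n\}$ be generated by (3). Write
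$$u_n=\|A(p_n)\|^2,\qquad e_n=u_n-u_{n+1},\qquad d_n=d(p_n,p^*).$$
Along the step $\gamma(t)=\exp_{p_n}(-tsA(p_n))$, $0\le t\le1$, put $V(t)=A(\gamma(t))$ and $\Delta_n(t)=V(t)-V(0)$.

**Lemma 3** *We have $\|\Delta_n(1)\|^2\le\frac s{2-s}e_n$, and in particular $e_n\ge0$. With $v_n=(2se_n/q)^{1/2}$,*
$$d_{n+1}\le d_n+v_n,\qquad d_{n+1}^2\le d_n^2+2d_nv_n-2su_n+c_se_n.\tag{9}$$

*Proof* Let $k=\|\Delta_n'\|$. Lemma 1 gives $-s\langle\Delta_n',V(0)\rangle\ge k^2$. Therefore
$$e_n=-2\langle\Delta_n(1),V(0)\rangle-\|\Delta_n(1)\|^2\ge\frac2sQ(k,k)\ge\frac{2-s}s\|\Delta_n(1)\|^2.$$
By (8) and the Cauchy–Schwarz inequality for $Q$,
$$s\int_0^1\|\Delta_n\|\le s\int_0^1(1-t)k\le2\sqrt{Q(k,k)/q}\le v_n.$$

Let $D(t)=d(\gamma(t),p^*)$. Since $\gamma'=-sV+s\Delta_n$, inequality (6) yields
$$(D^2)'\le2s\|\Delta_n\|D-2s\|V\|^2.\tag{10}$$
Thus $D(t)\le d_n+s\int_0^t\|\Delta_n\|$, which proves the first part of (9). The function $\langle\Delta_n(t),V(0)\rangle$ is nonincreasing, so
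$$\|V(t)\|^2\ge u_n+2\langle\Delta_n(1),V(0)\rangle=u_{n+1}-\|\Delta_n(1)\|^2\ge u_n-\frac{2e_n}{2-s}.$$
Integrating (10) with these two bounds gives $d_{n+1}^2\le(d_n+v_n)^2-2su_n+4se_n/(2-s)$, as required. □

**Theorem 1** *Let $A$ be a $1$-inverse-strongly-monotone field on a Hadamard manifold, let $A(p^*)=\mathbf 0$, and let $0<s<2$. Then, for $N\ge1$, the sequence (3) satisfies*
$$\|A(p_N)\|\le\Big(\frac{1+c_s}{\theta sN}\Big)^{\theta}d(p_0,p^*),\qquad d(p_N,p^*)\le C(s)\,N^{1/2-\theta}d(p_0,p^*).\tag{11}$$

*Proof* The case $d_0=0$ is trivial. Otherwise, rescale so that $d_0=1$; then $u_n\le1$ by (6). For the first bound we may assume that $u_N>0$. For $n<N$, insert
$$2d_nv_n\le2su_n+\frac{d_n^2e_n}{qu_n}$$
into (9). Since $1+e_n/(qu_n)\le(u_n/u_{n+1})^{1/q}$, we obtain
$$u_{n+1}^{1/q}d_{n+1}^2\le u_n^{1/q}d_n^2+c_se_n.$$
Hence $d_n^2\le W:=(1+c_s)u_N^{-1/q}$ for all $n\le N$.

Now use $2d_nv_n\le su_n+2d_n^2e_n/(qu_n)$ in (9) instead, and divide by $u_n$. This gives
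$$s\le\frac{d_n^2-d_{n+1}^2}{u_n}+\Big(\frac{2W}q+c_s\Big)\frac{e_n}{u_n^2}.$$
Sum over $n<N$. Since $1/u_n$ is nondecreasing, summation by parts bounds the first sum by $W/u_N$. Also $e_n/u_n^2\le1/u_{n+1}-1/u_n$. As $c_s\le W$ and $2+2/q=1/\theta$, it follows that
$$sN\le\frac W{\theta u_N}=\frac{1+c_s}\theta\,\|A(p_N)\|^{-1/\theta}.$$
This is the first bound.

By the Cauchy–Schwarz inequality,
$$\sum_{2^i\le n<2^{i+1}}v_n\le C(2^iu_{2^i})^{1/2}\le C2^{i(1/2-\theta)}.$$
Summing $d_{n+1}\le d_n+v_n$ proves the second bound. □

**Proposition 1** *Under the assumptions of Theorem 1, either $\{p_n\}$ converges to a singularity or $d_n\to\infty$. If $A^{-1}(\mathbf 0)$ is bounded, the sequence converges.*

*Proof* Take $\varepsilon>0$ with $(1+\varepsilon)s<2$. Take $\delta_0>0$ such that the Hessian of $\frac12d^2(\cdot,p^*)$ is at most $1+\varepsilon$ on the ball of radius $3\delta_0$ about $p^*$. If $d_n\le\delta_0$, the next step lies in this ball, and (6) gives
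$$d_{n+1}^2\le d_n^2-2su_n+(1+\varepsilon)s^2u_n\le d_n^2.\tag{12}$$
Every cluster point is a singularity by Theorem 1. Applying (12) at such a point shows that the whole sequence converges to it.

If $A^{-1}(\mathbf 0)$ is bounded, then by (6) the radial component of $A$ has a positive minimum on a large sphere about $p^*$. This component is nondecreasing along rays from $p^*$. Since $u_n\to0$, the sequence is bounded. □

## 5 Sharpness of the exponent

### 5.1 A family of surfaces

Fix $K>1$ and $0<\beta<1/2$ such that
$$\delta:=\frac1{2\beta}-(K-1)^2>0.$$
Fix $\eta>0$, $x_0>1$, and a smooth convex function $\Phi$ on $[0,\infty)$ with $\Phi(x)=x$ for $x\le1$ and $\Phi'=K$ for $x\ge x_0$. Set $\Psi(x)=\int_0^x\Phi'^2$. Since $1+\Phi'^2\ge2\Phi'$,
$$x+\Psi(x)\ge2\Phi(x).\tag{13}$$
Fix also a smooth convex function $\chi$ with $\chi(y)=e^y$ for $y\le-2$ and $\chi(y)=y$ for $y\ge1$.

The last parameter to be chosen is a large number $T_0$. Constants are independent of $T_0$ and of the point considered, and $o(1)$ means uniformly small as $T_0\to\infty$. Put
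$$T(\tau)=T_0\Theta(\tau/T_0),\qquad\Lambda(\tau)=\Lambda_0(\tau/T_0).$$
Here $\Theta$ is smooth, $0\le\Theta'\le1$, $\Theta=3/2$ on $(-\infty,1]$, and $\Theta(t)=t$ for $t\ge2$. The function $\Lambda_0$ is smooth and nonincreasing. It equals a sufficiently large constant on $(-\infty,2]$ and equals $1+\eta$ on $[3,\infty)$. Our orbits will lie in $\tau\ge3T_0$, where $T=\tau$ and $\Lambda=1+\eta$.

On the $(r,\tau)$-plane define
$$\omega=(\beta/T)^{1/2},\quad\rho=T^\beta,\quad y=r-\log T,\quad x=\chi(y)/\rho,\quad b=\omega\rho\,\Phi(x).$$
We use the metric $dr^2+b^2d\tau^2$ and the field
$$A=a\,\partial_r-(1+f(\tau))\,\partial_\tau,\qquad a=\Lambda\int_{-\infty}^rb_r^2\,dr.$$
The function $f$ is continuous, piecewise smooth, and zero for $\tau\le3T_0$. For fixed $c_0,C_0>0$ it is required to satisfy
$$|f|+|f'|\le C_0\omega^2,\qquad f'\le(\delta-c_0)\omega^2.\tag{14}$$

**Lemma 4** *For large $T_0$, this plane is an open half of a Hadamard surface $S$ of bounded curvature. The field $A$, extended by zero, is $1$-inverse-strongly-monotone on $S$. The region $x>x_0$ is flat. Where also $\tau\ge3T_0$,*
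$$\nabla A=\begin{pmatrix}O(\omega^2)&K\omega+O(\omega^3)\\-K\omega+O(\omega^3)&Y\end{pmatrix},\qquad(K^2+\delta)\omega^2-f'-O(\omega^4)\le Y\le C\omega^2.\tag{15}$$

*Proof* In the coordinate $z=\int_\tau^\infty(\omega/T)\,d\tau\in(0,\infty)$, the metric is $dr^2+(T\rho\Phi)^2dz^2$. The coefficient $T\rho\Phi$ equals $e^r$ when $y\le-2$, so it extends smoothly by $e^r$ to $z\le0$. It is positive, convex in $r$, and independent of $z$ on each of two half-lines $z\le0$ and $z\ge z_0$. Thus the metric on $\mathbb R^2$ is complete and nonpositively curved. Its curvature is bounded, because $\rho\Phi\ge\chi$ and
$$\frac{b_{rr}}b=\frac{\Phi''\chi'^2/\rho+\Phi'\chi''}{\rho\Phi}.$$
This expression vanishes for $x>x_0$. The field tends to zero as $z\downarrow0$, locally uniformly in $r$.

Put $\nu=b_r/\omega=\Phi'\chi'\in(0,K]$ and $\mathcal I=\int_{-\infty}^r\nu^2dr$. We claim that
$$c\,\nu\rho\Phi\le\mathcal I\le\nu\rho\Phi,\qquad\mathcal I\ge\rho\Psi-1.\tag{16}$$
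The upper bound holds because $\nu$ is nondecreasing in $r$ and $\rho\Phi=\int_{-\infty}^r\nu$. For $y\le1$, the ratio $\mathcal I/(\nu\rho\Phi)$ is a positive continuous function of $y$ that is constant for $y\le-2$, and $\rho\Psi=\chi\le1$. For $y\ge1$ we have $\mathcal I=\iota+\rho\Psi-1\ge\iota\rho\Phi$, where $\iota=\int_{-\infty}^1\chi'^2\in(0,1]$. This proves (16).

By (5), $\nabla A$ has the form in Lemma 2, with
$$X=\Lambda\omega^2\nu^2,\quad U=(1+f)\omega\nu,\quad R=a_\tau/b,\quad Y=ha-(1+f)b_\tau/b-f'.$$
Differentiation gives
$$ha=\frac{\Lambda\omega^2\nu\,\mathcal I}{\rho\Phi},\qquad-\frac{b_\tau}b=T'\omega^2\Big(\frac1{2\beta}-1+\frac{x\Phi'}\Phi+\frac\nu{\beta\rho\Phi}\Big)\asymp T'\omega^2.\tag{17}$$
In particular, $Y=O(\omega^2)$.

For $\tau\le2T_0$, (16) gives $Y\ge ha\ge2U^2$, provided the constant value of $\Lambda$ there is large enough. For $\tau\ge2T_0$, (16), (17) and $1/\beta\ge1$ give
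$$\frac{ha-b_\tau/b}{\omega^2}\ge\frac1{2\beta}-1+\frac{x\Phi'+\nu\Psi}\Phi\ge\nu^2+\delta.\tag{18}$$
To see the last inequality, note that for $y\le1$ the middle expression is $1/(2\beta)+\nu$ with $\nu\le1$. For $y\ge1$ we have $\nu=\Phi'$, and by (13) the middle expression is at least $\nu^2+1/(2\beta)-(\nu-1)^2$.

Together with (14), these estimates show that $Y\ge(1+c)U^2$ and $Y\ge cT'\omega^2$ everywhere. Clearly $(1+c)U^2\le X\le CU^2$. Finally, $\partial_\tau\log b_r$ and $\Lambda'$ are both $O(T'\omega^2)$, and $a/b=O(U)$ by (16). Hence $|R|\le CT'\omega^2U\le CUY$.

Lemmas 2 and 1 now show that $A$ is $1$-inverse-strongly-monotone. Taking $\nu=K$ gives (15). □

For a smooth function $k:[0,1]\to[K,\infty)$, called a *profile*, set
$$\varphi(t)=s\int_0^tk,\qquad Z_k(x)=\Phi(x)\int_0^1\varphi-x-(1+\eta)\Psi(x).$$

**Lemma 5** *Fix a profile $k$ and a compact subinterval of $(x_0,\infty)$. Let $p$ be a point at which $x$ lies in this interval, $\tau\ge3T_0$ and $f=0$. Evaluate $\omega$, $x$ and $\ell=\|A\|\asymp\omega\rho$ at $p$.*

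*Let $\gamma:[0,1]\to S$ start at $p$ in the direction $-A(p)$, with constant speed $s\ell(1+O(\omega))$ and geodesic curvature*
$$\kappa(t)=\omega(k(t)-K)/\ell$$
*towards the side of increasing $r$. Let $\mathbf t$ be its unit tangent and $\mathbf n$ its unit normal on that side. Then $\tau$ increases along $\gamma$, and*
$$\tau(\gamma(t))-\tau(p)=st+o(1),\qquad x(\gamma(1))-x(p)=s\omega^2\big(Z_k(x)+o(1)\big),\tag{19}$$
$$A(\gamma(t))=-\ell(1+o(1))\,\mathbf t+\ell\omega\big(\varphi(t)+o(1)\big)\,\mathbf n.\tag{20}$$

*Proof* Along a curve of length $O(\ell)$ from $p$, the variables $r$, $\tau$ and $x$ change by $O(\omega\rho)$, $O(1)$ and $O(\omega)$, respectively. So $\gamma$ stays in the flat region, and along it
$$b=\ell(1+o(1)),\qquad h=\frac\omega\ell(K+o(1)),\qquad\frac ab=\omega\Big(\frac{(1+\eta)\Psi}\Phi+o(1)\Big).$$

Write $\mathbf t=\cos\psi\,e_\tau+\sin\psi\,e_r$ and $\mathbf n=\cos\psi\,e_r-\sin\psi\,e_\tau$. Then $\tan\psi(0)=-a/b$, and the arclength derivative of $\psi$ is $\kappa+h\cos\psi$. Hence
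$$\psi(t)=\omega\big(\varphi(t)-(1+\eta)\Psi/\Phi+o(1)\big).$$
This gives (20).

The arclength derivatives of $\tau$ and $r$ are $\cos\psi/b$ and $\sin\psi$. Since $x=(r-\log\tau)\tau^{-\beta}$, we have $dx=dr/\rho-\omega^2(x+o(1))\,d\tau$. Integration gives (19). □

### 5.2 Divergence under bounded curvature

**Theorem 2** *Let $0<s<2$ and $0<\beta<s^2/(2(4-s)^2)$. There are a Hadamard surface with curvature in $[-1,0]$, a $1$-inverse-strongly-monotone field on it with a singularity $p^*$, and an orbit of (3) such that*
$$d(p_n,p^*)\ge cn^\beta,\qquad\|A(p_n)\|\ge cn^{\beta-1/2},\qquad\forall n\ge1.\tag{21}$$

*Proof* The assumption on $\beta$ lets us choose $K>4/s$ with $\delta>0$. Take $f=0$ and the constant profile $K$, so that Lemma 5 describes a step of (3).

Choose $1<x_0<x_*$ close to $1$, and $\eta$ small. Then $Z_K(x_*)$ is close to $sK/2-2>0$. On $[x_0,\infty)$ the function $Z_K$ is affine with slope $(s/2-1-\eta)K^2-1<0$, so $Z_K(x_{**})<0$ for some $x_{**}>x_*$. By (19), for large $T_0$ the set
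$$\{\tau\ge3T_0,\ x_*\le x\le x_{**}\}$$
is invariant under (3). For an orbit in this set starting at $\tau=3T_0$, we have $\tau(p_n)\asymp T_0+n$.

On this set $r\ge\tau^\beta$ and $\|A\|\asymp\tau^{\beta-1/2}$. So (21) holds for the singularity $p^*$ with $r=z=0$. Rescaling the metric puts the curvature in $[-1,0]$. □

### 5.3 The extremal surfaces

The extremal profile $k_*$ in (8) is not constant, so the corresponding curves in Lemma 5 are not geodesics. We shall make them geodesics by adding negative curvature in thin layers beside them.

**Theorem 3** *Let $0<s<2$ and $0<\beta<1/2-\theta(s)$. There are a Hadamard surface, a $1$-inverse-strongly-monotone field on it with a singularity $p^*$, and an orbit of (3) satisfying (21). Consequently both exponents in (11) are optimal, and*
$$\sup\frac{\|A(p_n)\|}{d(p_0,p^*)}=n^{-\theta(s)+o(1)}\quad\text{as }n\to\infty.$$
*The supremum is over all Hadamard manifolds, $1$-inverse-strongly-monotone fields, singularities $p^*$ and initial points $p_0\ne p^*$.*

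*Proof* **Step 1: parameters.** Take $K=K_*$. For a profile $k$, put $G_k=(k-K)(k+K-\varphi)$. For $k=k_*$ we have $\varphi\le\varphi(1)=2K$ and $\int\varphi=2$. Thus $G_{k_*}\ge0$, and (8) gives
$$\int_0^1G_{k_*}=Q(k_*,k_*)-K^2+K\int_0^1\varphi=1+q-(K-1)^2<\delta.$$
The last inequality is exactly the assumption on $\beta$. In particular, $\delta>0$.

Add a small constant to $k_*$, and then cut it down to $K$ near the endpoints. By continuity in $L^2$, we obtain a profile $k$, equal to $K$ near $0$ and $1$, and a smooth function $E$ on $[0,1]$ such that
$$\int_0^1\varphi>2,\qquad E>\max\{0,G_k\},\qquad\int_0^1E=\delta.\tag{22}$$
Choose $1<x_0<x_*$ close to $1$, and $\eta$ small, so that $Z_k(x_*)>0$. For the constant profile we have $Z_K(x_*)<0$, by (13) and $sK/2<2$.

**Step 2: the spiral.** Let $p_0$ have $\tau=3T_0$ and $x=x_*$. Suppose that $p_n$ has been constructed and that $f$ is defined up to $\tau_n=\tau(p_n)$, with $f(\tau_n)=0$. Let $k_n=k$ if $x(p_n)\le x_*$, and let $k_n\equiv K$ otherwise.

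Let $\gamma_n$ be the curve of Lemma 5 starting at $p_n$, with profile $k_n$ and length
$$L=s\ell\Big(1+\frac{w\omega}{2\ell}\int_0^1(k_n-K)\Big)^{-1}.\tag{23}$$
The small number $w=w_n\in(0,\ell]$ is chosen in Step 3, using only data from the current step. Put $p_{n+1}=\gamma_n(1)$. On $[\tau_n,\tau_{n+1}]$ define $f$ by
$$f'(\tau)=\omega(\tau_n)^2\Big(\delta-E\Big(\frac{\tau-\tau_n}{\tau_{n+1}-\tau_n}\Big)\Big).$$
By (22), $f(\tau_{n+1})=0$, and (14) holds with constants independent of $n$ and $T_0$. By (19) and the signs of $Z_k(x_*)$ and $Z_K(x_*)$, for large $T_0$ the construction continues indefinitely, with
$$x(p_n)=x_*+o(1),\qquad\tau_n\asymp T_0+n.$$
As in Theorem 2, these points satisfy (21) in $S$.

**Step 3: straightening an arc.** Use Fermi coordinates $(\sigma,v)$ along $\gamma_n$, where $\sigma$ is arclength and $v$ is signed distance in the direction $\mathbf n$. Since this region is flat, the metric is $dv^2+(1-\kappa v)^2d\sigma^2$. Write $A=A^1\mathbf t+A^2\mathbf n$ in the associated orthonormal frame. On $v=0$ put
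$$W_\mu=\big(A^1_\sigma-\mu\kappa A^2,\ A^2_\sigma+\mu\kappa A^1\big),\qquad0\le\mu\le1.$$

The vector $W_1$ represents $\nabla_{\mathbf t}A$. The angle between $\mathbf t$ and $e_\tau$ is $O(\omega)$, so (15), (19) and the definition of $f$ give
$$W_1^1\ge\omega^2\big(K^2+E(t)-o(1)\big),\qquad W_1^2=\omega(K+o(1)),$$
where the superscripts on $W$ denote components. By (20) and the identity $K^2+(k_n-K)\varphi=k_n^2-G_{k_n}$,
$$W_0^1\ge\omega^2\big(k_n(t)^2+E(t)-G_{k_n}(t)-o(1)\big),\qquad W_0^2=\omega(k_n(t)+o(1)).$$
Both first components are $O(\omega^2)$. By (22), for large $T_0$ the vectors $W_0$ and $W_1$ lie in the open disc
$$\mathbb D=\{W\in\mathbb R^2:\|(1,0)-2W\|<1\}=\{W:W^1>\|W\|^2\}.$$
By convexity, every $W_\mu$ lies in $\mathbb D$.

Choose a smooth convex function $\zeta$ with $\zeta(v)=-v$ for $v\le-3/4$ and $\zeta(v)=1/2$ for $v\ge-1/4$. On $-w\le v\le0$, replace the metric by
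$$dv^2+\big(1+\kappa w\,\zeta(v/w)\big)^2d\sigma^2.$$
The new metric agrees with the old one near $v=-w$ and near the ends of the arc. It is at least as large as the old one, has nonpositive curvature, and is flat near $v=0$. The arc $v=0$ is now a geodesic. By (23), its length is $L+\frac w2\int\kappa\,d\sigma=s\ell$.

We also modify the field. Let $\xi$ be a fixed smooth function of $\sigma/L$, with values in $[0,1]$, that equals $1$ on the support of $\kappa$ and vanishes near the ends. On $-w\xi\le v\le0$, replace the components of $A$ by
$$A^1(\sigma,-w\xi)\qquad\text{and}\qquad A^2(\sigma,-w\xi)+\tfrac12(v+w\xi).$$
The new field is continuous and is unchanged at $p_n$ and $p_{n+1}$. On the modified set, which contains all points where the metric was changed,
$$\nabla_{\mathbf n}A=\tfrac12\mathbf n,\qquad\nabla_{\mathbf t}A=W_\mu+O_n(w),\qquad\mu=-\zeta'(v/w)\in[0,1].$$

The arc and the function $f$ on it depend smoothly on $w\in[0,\ell]$. By compactness, we can therefore fix $w>0$ so small that the Fermi coordinates are valid, the modifications lie in $\tau_n<\tau<\tau_{n+1}$, and $\nabla_{\mathbf t}A\in\mathbb D$ on the modified set and on the whole arc. There $I-2\nabla A$ annihilates $\mathbf n$ and maps $\mathbf t$ into the unit disc. Hence $\|I-2\nabla A\|\le1$.

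**Step 4: completing the surface.** Prepend to the spiral the geodesic ray $\exp_{p_0}(tA(p_0))$, $t\ge0$. Along this ray $\tau$ decreases, since the ray is never tangent to an $r$-line. Also $r$ increases to infinity, since $r$ is convex and its initial derivative is $a>0$. So $x$ increases, and the ray stays in the flat region.

The ray and the arcs together form the graph of a function $r(\tau)$ that tends to $+\infty$ at both ends. Remove the open region above this graph from $S$. The remaining set $\Omega$ is a topological closed half-plane containing $\{z\le0\}$. Equip it with the modified metric and field.

The boundary of $\Omega$ is a broken geodesic with a flat neighbourhood. By (20), $A^2>0$ at the end of each arc. Hence the next arc turns towards $\Omega$, and the interior angle $\phi_n$ at $p_n$, $n\ge1$, is less than $\pi$.

Attach a Euclidean half-strip, edge $\times[0,\infty)$, to each edge, including the ray. Between consecutive half-strips insert a Euclidean sector of angle $\pi-\phi_n$. Every point of the seams then has a Euclidean neighbourhood, so the resulting surface $M$ is smooth and nonpositively curved.

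The natural projection $\Pi:M\to\Omega$ is a deformation retraction and does not increase lengths. Thus $M$ is simply connected, and distances between points of $\Omega$ are at least their distances in $S$. A bounded subset of $M$ projects to a bounded subset of $S$, which meets only finitely many edges. It is therefore relatively compact. Hence $M$ is a Hadamard surface.

Outside $\Omega$, define
$$A(p)=\mathrm P_{p,\Pi(p)}A(\Pi(p))-\tfrac12\exp_p^{-1}\Pi(p).$$
On a sector, $\nabla A=I/2$. On a half-strip, $\nabla_{\mathbf n}A=\mathbf n/2$, and $\nabla_{\mathbf t}A$ has the same components as on the edge. These lie in $\overline{\mathbb D}$, by Step 3 for the arcs and by Lemma 4 for the ray. Lemma 1 now shows that $A$ is $1$-inverse-strongly-monotone on $M$.

Each $\gamma_n$ is a geodesic of $M$ with length $s\|A(p_n)\|$ and initial direction $-A(p_n)$. Thus $\{p_n\}$ is an orbit of (3), and (21) still holds. The final assertions follow from Theorem 1 by letting $\beta\uparrow1/2-\theta(s)$. □

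## 6 The critical step size in the hyperbolic plane

By scaling, the next theorem holds for every constant negative curvature, however small.

**Theorem 4** *Let $M=\mathbb H^m$ with $m\ge2$, and let $0<s<2$.*

(i) *Suppose that $s\le1$, or that $m=2$ and $s\le3/2$. Then, for every $1$-inverse-strongly-monotone field with a singularity, every orbit of (3) converges to a singularity.*

(ii) *If $s>3/2$, there is such a field with an orbit that tends to infinity.*

*Proof of (i)* Suppose that an orbit does not converge. Then $\ell_n:=\|A(p_n)\|$ is positive and decreases to $0$, and $d_n\to\infty$. After dropping finitely many terms, we may assume $d_n\ge2$ and $\ell_n\le1/4$. Constants may depend on the orbit. Let $a_n\in[0,\ell_n]$ be the radial component of $A(p_n)$ with respect to $p^*$, and put
$$h_n=u_n\coth d_n,\qquad H_N=\sum_{n<N}h_n,\qquad\varepsilon_n=\ell_n(a_n+u_n).$$

**Step 1: expansions.** Along the $n$th step, the distance $D$ to $p^*$ satisfies $D'(0)=-sa_n$. By (4), $D''=s^2h_n+O(\varepsilon_n)$. Hence
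$$d_{n+1}-d_n=-sa_n+\tfrac12s^2h_n+O(\varepsilon_n).\tag{24}$$
Since $D'(1)\le-sa_{n+1}+s\|\Delta_n(1)\|$, we also have
$$\|\Delta_n(1)\|\ge a_{n+1}-a_n+sh_n-O(\varepsilon_n).$$
Combine this with Lemma 3 and the inequality $\|\Delta_n(1)\|^2\ge2su_n\|\Delta_n(1)\|-s^2u_n^2$. We obtain
$$\log\frac{u_n}{u_{n+1}}\ge\frac{e_n}{u_n}\ge(2-s)\big(2(a_{n+1}-a_n)+sh_n\big)-O(\varepsilon_n).\tag{25}$$

Since $\ell_n\to0$, the errors can be absorbed when (24) and (25) are summed. This gives
$$d_N+\sum_{n<N}a_n\le C(1+H_N),\qquad H_N\le C\log(1/\ell_N).\tag{26}$$
For the block $I_j=\{n:2^{-j-1}<\ell_n\le2^{-j}\}$, it follows that
$$\max_{I_j}d_n+\sum_{I_j}(a_n+h_n)\le Cj,\qquad|I_j|\le Cj4^j.\tag{27}$$
In particular, $\sum\varepsilon_n<\infty$.

**Step 2: a lower bound for the radial component.** We claim that
$$\sum_n\big(\tfrac12h_n-a_n\big)_+<\infty.\tag{28}$$
Fix a large $j$, and put $\ell=2^{-j}$ and $J=\lceil\ell^{-1/2}\rceil$. Call $n\in I_j$ *good* if
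$$n-J\in I_j,\qquad u_{n-J}-u_n\le\ell^3,\qquad a_{n-J}\le\ell^{7/4}.$$
By telescoping and (27), at most $J+J/\ell+Cj\ell^{-7/4}$ indices in $I_j$ are not good. They contribute $O(j\ell^{1/4})$ to (28).

Let $n$ be good with $a_n\le h_n/2$, and put $p'=p_{n-J}$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\sum_{n-J\le i<n}\|\Delta_i(1)\|=O(\ell^{5/4}).$$
So the orbit from $p'$ to $p_n$ has length $\asymp\ell^{1/2}$ and total turning $O(\ell^{1/4})$, including the turn at $p_n$. It follows that $d(p',p_n)\asymp\ell^{1/2}$, and that $\exp_{p_n}^{-1}p'$ makes an angle $O(\ell^{1/4})$ with $A(p_n)$. Moreover, $A(p_n)$ makes an angle $\pi/2-O(\ell)$ with the radial direction.

In the totally geodesic plane through $p^*$, $p_n$ and $p'$, take polar coordinates about $p^*$ with $p_n=(d,0)$ and $p'=(d',\phi)$, $0<\phi<\pi$. The law of sines gives $\sinh d'\sin\phi\asymp\ell^{1/2}$. For $0\le r\le d$, let $a(r)$ and $g(r)$ be the radial and angular components of $A$ at $p=(r,0)$ in this plane. Then
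$$0\le a(r)\le a_n=O(\ell^2),\qquad g(0)=0,\qquad g(d)=\ell_n+O(\ell^{5/4}).$$

By monotonicity, moving $p$ and $p'$ with velocities $A(p)$ and $A(p')$ does not decrease their distance to first order. Differentiating the law of cosines therefore gives
$$g(r)\sinh d'\sin\phi\le\ell_{n-J}\sinh r\sin\phi+\big(a(r)+a_{n-J}\big)\sinh d(p,p').$$
Here $\ell_{n-J}=\ell_n(1+O(\ell))$, $|d'-d|=O(\ell^{1/2})$ and $\sinh d(p,p')\le Ce^{d-r}$. Thus
$$g(r)\le g_0(r)+C\ell^{5/4}e^{d-r},\qquad g_0(r):=\ell_n\frac{\sinh r}{\sinh d}\le\ell e^{r-d}.$$

Apply Lemma 1 on the radial geodesic, and integrate by parts using $g_0''=g_0$:
$$\begin{aligned}a_n&\ge\int_0^dg'^2\ge\int_0^d(2g'g_0'-g_0'^2)=2g(d)g_0'(d)-\int_0^d(2gg_0+g_0'^2)\\&\ge\int_0^dg_0'^2-Cj\ell^{9/4}\ge\tfrac12h_n-Cj\ell^{9/4}.\end{aligned}$$
In the second line we used $\int_0^d(g_0^2+g_0'^2)=g_0(d)g_0'(d)=h_n$ and $g_0'\ge g_0$. By (27), the good indices in $I_j$ contribute $O(j^2\ell^{1/4})$ to (28). Summing over $j$ proves the claim.

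**Step 3: conclusion.** Equations (24), (25) and (28) now give
$$d_N\le C+\tfrac12s(s-1)H_N,\qquad s(2-s)H_N\le C+2\log(1/\ell_N).$$
For $s\le1$ this contradicts $d_N\to\infty$. For $1<s\le3/2$ it gives $H_N\to\infty$ and
$$\ell_Ne^{d_N}\le C.\tag{29}$$

Assume now that $m=2$. Let $\xi_n$ be the unit direction from $p^*$ to $p_n$. By (6) and monotonicity, $\|A(\exp_{p^*}r\xi_n)\|^2\le r\ell_n$ for $r\le d_n$. So each cluster direction of $\{\xi_n\}$ determines a ray of singularities.

The set of cluster directions is connected, because $\xi_{n+1}-\xi_n\to0$. If it contained an open arc, some $p_n$ would be a singularity. Hence $\xi_n$ converges to a direction $\xi$. Let $\phi_n\to0$ be the angle between $\xi_n$ and $\xi$.

In $\mathbb H^2$, the radius $\delta_0$ in (12) is the same at every singularity. The orbit therefore stays at distance at least $\delta_0$ from the ray in the direction $\xi$. So $\sinh d_n\sin\phi_n\ge\delta_0$ for large $n$.

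The Busemann function of this ray is $F=\log(\cosh r-\sinh r\cos\phi)$. Applying (6) to points far along the ray shows that $a_n':=\langle A(p_n),\operatorname{grad}F\rangle\ge0$. By (4),
$$F(p_{n+1})-F(p_n)\le-sa_n'+\tfrac12s^2u_n.$$
Since $F(p_N)\ge-d_N$, (26) yields
$$\sum_{n<N}(a_n+a_n')\le C(1+H_N).\tag{30}$$

On the other hand, let $\psi_n$ be the angle at $p_n$ between $\operatorname{grad}F$ and the radial direction. For large $n$, the bound $\sinh d_n\sin\phi_n\ge\delta_0$ and (29) give
$$\sin\psi_n=\frac{\sin\phi_n}{e^{-d_n}+\sinh d_n(1-\cos\phi_n)}\ge\frac c{\phi_ne^{d_n}}\ge\frac{c\ell_n}{\phi_n}.$$
In a two-dimensional tangent space, $\ell_n\sin\psi_n\le a_n+a_n'$. Thus $(a_n+a_n')/h_n\to\infty$. Since $H_N\to\infty$, this contradicts (30). □

*Proof of (ii)* Choose $\mu$ with $1/2<\mu<s-1$. Then choose $\eta,y_1\in(0,1)$ with
$$s-1-\eta>\mu,\qquad(1+\eta)e^{2y_1}\le\mu+\tfrac12.$$
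Let $T$ be as in Sect. 5.1, with $T_0$ large. Let $\varepsilon(\tau)>0$ solve $\varepsilon'/\varepsilon=-(\mu+\frac12)/T$, and put
$$\omega=(2/T)^{1/2},\qquad b=\varepsilon e^r,\qquad y=\log(b/\omega).$$
Then $y_r=1$ and $y_\tau=O(\omega^2)$, with $y_\tau=-\mu\omega^2/2$ for $\tau\ge2T_0$. Since $\mu>1/2$, the coordinate $z=\int_\tau^\infty\varepsilon$ is finite. It identifies the metric $dr^2+b^2d\tau^2$ with the half $z>0$ of $\mathbb H^2=(\mathbb R^2,dr^2+e^{2r}dz^2)$.

Fix a smooth function $G\ge0$ with $G(y)=e^y$ for $y\le1$ and $G(y)=0$ for $y\ge2$. Let $N$ be a large constant, chosen before $T_0$. Set $A=\mathbf 0$ on $z\le0$, and on $z>0$ set
$$A=ae_r-\omega G(y)e_\tau,\qquad a=\tfrac12(1+\eta)\omega^2\min\{e^{2y},e^2\}+N\omega(e^{-y_1}-e^{-y})_+.$$
This field is continuous. We check the condition of Lemma 2, using (5) with $h=1$. For $y<1$ we have $U=b=\omega e^y$ and $Y=a+\frac12(\mu+\frac12)\omega^2$.

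* If $y<y_1$, then $X=(1+\eta)U^2\le Y\asymp\omega^2$ and $R=O(U\omega^2)$. So (7) holds.
* If $y_1<y<1$, then $Y-(1+\eta)U^2\ge(c\omega-C\omega^2)(y-y_1)\ge0$. Also $X\asymp\omega$, $Y=O(\omega)$ and $R=O(\omega^2)$. Hence $S_{11}\ge c\omega$, $S_{22}\ge c\omega^2$ and $S_{12}=O(\omega^2)$.
* If $1<y<2$, then
$$\nabla A=\omega\begin{pmatrix}Ne^{-y}&G\\-G'&N(e^{-y_1}-e^{-y})\end{pmatrix}+O(\omega^2).$$
For large $N$, the displayed matrix has uniformly positive definite symmetric part.
* If $y>2$, then $U=0$, $S_{11}\asymp\omega e^{-y}$, $S_{22}\asymp\omega$ and $S_{12}=O(\omega^2e^{-y})$.

Thus $A$ is $1$-inverse-strongly-monotone for large $T_0$.

The set $\Sigma=\{\tau\ge2T_0,\ y\ge0\}$ contains no singularity. It is closed in $\mathbb H^2$, because $r\to\infty$ on it as $\tau\to\infty$. We show that it is invariant under (3).

A step from $\Sigma$ has length $O(\omega)$. It does not decrease $\tau$, changes $\tau$ by $O(1)$, and changes $y$ by $O(\omega)$. So a step starting at $y\ge y_1$ ends in $\Sigma$. If it starts at $0\le y\le y_1$, then $\tau$ increases by $s+o(1)$. Since $r$ is a Busemann function, (4) shows that $r$ changes by $-sa+s^2b^2/2+o(\omega^2)$. Hence $y$ changes by
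$$\tfrac12s\omega^2\big((s-1-\eta)e^{2y}-\mu+o(1)\big)>0.$$
So $\Sigma$ is invariant. By Proposition 1, every orbit in $\Sigma$ tends to infinity.

For $m>2$, write the metric as $dr^2+e^{2r}(dz^2+|dz'|^2)$, with $z'\in\mathbb R^{m-2}$, and let $A$ be independent of $z'$. Then $\nabla A$ acquires only the diagonal block $aI$, with $0\le a\le1$. The orbits in the plane $z'=0$ are unchanged. □

## 7 Applications

We return to a general constant $\alpha>0$.

### 7.1 Mann-type splitting

Theorem 2 of [6] asserts that (2) converges whenever a solution exists, $0<\hat\lambda\le\lambda_n\le2\alpha$, and $\gamma_n$ stays in a compact subinterval of $(0,1)$. The zero field is maximal monotone and its resolvent is the identity. Our results therefore give the following.

**Corollary 1** *Consider (2) with $B=0$, $\lambda_n\equiv\lambda\in(0,2\alpha]$ and $\gamma_n\equiv\gamma\in(0,1)$, for $\alpha$-inverse-strongly-monotone fields on $M$ that have a singularity.*

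(i) *For every such $\lambda$ and $\gamma$, the method diverges for some field and initial point on a Hadamard surface of bounded curvature.*

(ii) *On $\mathbb H^2$, it converges for all fields and initial points if and only if $(1-\gamma)\lambda\le3\alpha/2$.*

(iii) *On every Hadamard manifold, it converges if $A^{-1}(\mathbf 0)$ is bounded.*

*Proof* Apply Theorem 2, Theorem 4 and Proposition 1 with $s=(1-\gamma)\lambda/\alpha$. □

Thus Theorem 2 of [6] is false as stated, and so is its variational inequality version, Theorem 4 of [6]. The nonexpansiveness lemma behind them relies on inequality (7) of that paper. Applied to a vector and its negative, that inequality would give
$$\exp_p^{-1}p''=\exp_p^{-1}p'+\mathrm P_{p,p'}\exp_{p'}^{-1}p''$$
for all triples of points. This is the Euclidean law of cosines in vector form, and it fails in negative curvature.

### 7.2 Gradient play in cocoercive games

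Consider a game on a product of Hadamard manifolds, where each loss $f_i$ is differentiable and geodesic convex in the $i$th variable. Suppose that an equilibrium $p^*$ exists and that $A=(\operatorname{grad}_if_i)_i$ is $\alpha$-inverse-strongly-monotone. The Euclidean case was studied by Lin et al. [15]. Simultaneous gradient descent is (3), and a player who deviates from $p$ by a distance at most $R$ gains at most $R\|A(p)\|$.

Theorem 1 thus gives a curvature-independent last-iterate guarantee without strong monotonicity. Cai et al. [8] asked for such guarantees in monotone games; this covers the cocoercive ones. If the number of steps is known in advance, the loss relative to the Hilbert space bound can be made logarithmic.

**Corollary 2** *Let $A$ be an $\alpha$-inverse-strongly-monotone field on a Hadamard manifold, with a singularity $p^*$. For $N\ge3$ and $\lambda=\alpha(\log N)^{-1/2}$, the method (3) satisfies*
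$$\|A(p_N)\|\le\frac{4\,d(p_0,p^*)}\alpha\,\frac{(\log N)^{1/4}}{\sqrt N}.$$

*Proof* Here $s\le1$, so $q\ge48/(7s^2)$, $\theta\ge24/55$, $c_s\le4.3$ and $1/2-\theta\le7s^2/96$. Hence $((1+c_s)/\theta)^\theta\le3.5$ and $(sN)^{1/2-\theta}\le e^{7/96}$. The result follows from (11). □

## 8 Concluding remarks

For every constant step size in the Hilbert space range, the forward method has a polynomial residual bound that is uniform over Hadamard manifolds, and $\theta(s)$ is the best possible exponent. Convergence of the iterates depends on the geometry. It can fail for every such step size under bounded curvature, while the hyperbolic plane has the critical step size $3\alpha/2$.

Our positive results concern the case $B=0$ of (1), and two thresholds remain undetermined. The surfaces in Theorem 3 are not claimed to have bounded curvature. For a fixed orbit on a manifold of bounded curvature and $s=1$, Theorems 1 and 2 place the worst residual exponent between $24/55$ and $4/9$. In $\mathbb H^m$ with $m\ge3$, convergence for $1<s\le3/2$ is left open.

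## References

1. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**(6), 964–979 (1979)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
3. Németh, S.Z.: Monotone vector fields. Publ. Math. (Debr.) **54**(3–4), 437–449 (1999)
4. Li, C., López, G., Martín-Márquez, V.: Monotone vector fields and the proximal point algorithm on Hadamard manifolds. J. Lond. Math. Soc. (2) **79**(3), 663–683 (2009)
5. Ansari, Q.H., Babu, F.: Proximal point algorithm for inclusion problems in Hadamard manifolds with applications. Optim. Lett. **15**, 901–921 (2021)
6. Chaipunya, P., Khammahawong, K., Kumam, P.: Iterative algorithm for singularities of inclusion problems in Hadamard manifolds. J. Inequal. Appl. **2021** (2021)
7. da Cruz Neto, J.X., Ferreira, O.P., Lucambio Pérez, L.R.: Contributions to the study of monotone vector fields. Acta Math. Hung. **94**(4), 307–320 (2002)
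8. Cai, Y., Jordan, M.I., Lin, T., Oikonomou, A., Vlatakis-Gkaragkounis, E.V.: Curvature-independent last-iterate convergence for games on Riemannian manifolds. arXiv:2306.16617 (2023)
9. Martínez-Rubio, D., Roux, C., Pokutta, S.: Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. arXiv:2403.10429 (2024)
10. Ghirardelli, M., Owren, B., Celledoni, E.: Conditional stability of the Euler method on Riemannian manifolds. arXiv:2503.09434 (2025)
11. Hu, Z., Wang, G., Wang, X., Wibisono, A., Abernethy, J., Tao, M.: Extragradient type methods for Riemannian variational inequality problems. arXiv:2309.14155 (2023)
12. Roux, C., Martínez-Rubio, D., Pokutta, S.: Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381 (2025)
13. Criscitiello, C., Boumal, N.: Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. Proc. Mach. Learn. Res. **178**, 496–542 (2022)
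14. Sakai, T.: Riemannian Geometry. Translations of Mathematical Monographs, vol. 149. Am. Math. Soc., Providence (1996)
15. Lin, T., Zhou, Z., Mertikopoulos, P., Jordan, M.I.: Finite-time last-iterate convergence for multi-agent learning in games. arXiv:2002.09806 (2020)
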